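# An Evolution Strategy Overtakes Fixed-Radius Simulated Annealing in Polynomial Time on Random Number Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart showed that many evolutionary algorithms eventually succeed with higher probability than simulated annealing. He asked for problems on which this happens before the search space could have been enumerated. We show that it happens after polynomially many function evaluations when the task is to find a near optimal partition of $n$ independent uniform weights.

Our algorithm is an evolution strategy that recombines its successful steps and only compares function values. With $B$ evaluations, where $n^{13}\le B\le \exp(n^{1/5})$, it reaches discrepancy $B^{-c\ln n}$ with high probability. Thus it attains the Karmarkar–Karp order of accuracy $n^{-K\ln n}$, for any fixed $K$, in polynomial time.

With high probability, simulated annealing does not reach $B^{-C_r}$ if it starts at random and flips at most a fixed number $r$ of bits per move. This holds for every nonincreasing temperature schedule, even one tuned to the weights. For accuracy $n^{-K\ln n}$, the evolution strategy has the strictly larger success probability at every budget beyond a polynomial in $n$.

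## 1 Introduction

This paper asks how soon an evolutionary algorithm (EA) can outperform simulated annealing (SA) when both minimize a function $f$ on a finite set $S$.

Building on a bound of Ferreira and Žerovnik [4], Hart [9] proved that a broad class of EAs is more likely than SA to have found an optimal or near optimal solution once the number of evaluations passes some threshold. His argument applies equally to blind sampling, and the threshold may exceed $|S|$. He therefore proposed identifying problems for which it is smaller than $|S|$. The underlying question is whether selection and recombination give a real advantage over annealing, at a feasible cost, on a problem that was not built for the purpose.

Later work has separated these methods on benchmark functions and specially chosen instances. Jansen and Wegener [10] construct functions on which SA and the (1+1) EA differ drastically. Doerr et al. [3] compare the Metropolis algorithm with EAs on cliff functions. Sudholt [18] shows that crossover is essential for the Ising model on binary trees. Chen et al. [1] construct independent set instances that defeat every temperature schedule. We know of no earlier superpolynomial advantage of a problem-independent EA over all cooling schedules on the standard random instances of an NP-hard problem.

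We prove such an advantage for number partitioning. In the experiments of Johnson et al. [11], SA was far inferior on this problem to the differencing method of Karmarkar and Karp [12], whose expected discrepancy is $n^{-\Theta(\log n)}$ [21]. Mertens [15] argued heuristically that local search should do little better than random search. The rigorous obstructions of Gamarnik and Kızıldağ [6] concern discrepancies that are exponentially small or nearly so, and those of Mallarapu and Sellke [14] concern low degree algorithms. Neither determines what SA achieves from a random start.

For EAs, Witt [20] proved that the (1+1) EA reaches discrepancy $O((\log n)/n)$ on random weights in polynomial time. Ruml et al. [17] obtained far better empirical results by building differencing into the encoding. Doerr, Doerr and Kötzing [2] showed that polynomially many evaluations suffice for an algorithm that learns the weights and then solves the instance offline, with no bound on its computing time.

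We prove three results for $n$ independent uniform weights.

1. Suppose SA starts at a uniformly random solution and proposes uniformly random moves of at most $r$ bits, with $r$ fixed. Within $B$ steps, where $n\le B\le\exp(n^{1/3})$, it is unlikely to reach discrepancy $B^{-C_r}$ under any nonincreasing temperature schedule (Theorem 1).
2. A simple evolution strategy (ES) reaches discrepancy $B^{-c\ln n}$ within $B$ evaluations, for $n^{13}\le B\le\exp(n^{1/5})$ (Theorem 2). It uses the same encoding as SA, treats all bits alike and sees only the ranking of the function values.
3. For accuracy $n^{-K\ln n}$, Hart's threshold for these two algorithms is polynomial in $n=\log_2|S|$, uniformly over the schedules (Theorem 3 and Corollary 3).

The ES succeeds by assembling building blocks. Selection keeps groups of bit flips that barely change the discrepancy. Recombination joins two groups, and selection then keeps the unions in which the remaining errors nearly cancel. Repeated pairwise cancellation is the idea behind differencing [12], Wagner's algorithm [19] and its subset sum variants [5], and Laarhoven [13] has noted that lattice sieves resemble EAs. We claim no new accuracy for algorithms that may read the weights. What we show is that truncation selection carries out the cancellation without reading them.

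Section 2 defines the problem and the algorithms. Section 3 bounds the performance of SA, and Section 4 analyzes the ES. Section 5 compares the two at all budgets. Section 6 discusses the limits of the results.

## 2 Background

### 2.1 Number Partitioning

The weights $a_1,\dots,a_n$ are independent and uniform on $[0,1]$. The search space is $S=\{-1,1\}^n$, and $\pi$ is the uniform distribution on $S$. We minimize the *discrepancy*
$$f(x)=|s(x)|,\qquad s(x)=\sum_j a_jx_j .$$
As in [9], the set of near optimal solutions is $S^\epsilon=\{x\mid f(x)\le\min f+\epsilon\}$.

A *step* is a set $A\subseteq\{1,\dots,n\}$, and $x^A$ is $x$ with the bits in $A$ flipped. We write
$$\delta_x(A)=s(x^A)-s(x)=-2\sum_{j\in A}a_jx_j .$$
Throughout, $n$ is sufficiently large. A statement holds *for typical weights* if its probability over the weights tends to one as $n\to\infty$.

### 2.2 An Evolution Strategy

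Figure 1 describes the ES. Its one parameter is an integer selection ratio $R\ge n$. We set
$$\mu=R^{11},\qquad\lambda=R^{12},\qquad G=\lceil\ln n\rceil .$$

```
Repeat                                                    (one run)
    x = the best of λ uniformly random solutions
    Repeat g = 1, ..., G
        Repeat i = 1, ..., λ
            if g = 1 then                                 (mutation)
                put each j in A_i independently with probability n^(-3/4)
            else                                          (recombination)
                draw A, A' independently and uniformly from the pool
                if A, A', A* are pairwise disjoint then A_i = A ∪ A'
                else trial i is void
            Evaluate f(x^{A_i}) unless trial i is void
        End the run if fewer than μ trials were evaluated
        pool = the μ best steps A_i, with ties broken at random
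        A* = the best step;  x = x^{A*}
Until the budget is used up
```

Figure 1: **Pseudo Code for the Evolution Strategy**

The pool is a multiset, and the algorithm reports the best solution that it has evaluated. A run uses at most
$$t_0=(G+1)\lambda\le R^{13}$$
evaluations, and its computing time is polynomial in $R$.

Keeping a center and forming new steps from the selected old ones is a discrete analogue of the rank-$\mu$ update in CMA-ES [8]. The disjointness rule says that an offspring never inherits the same flip twice. Because it restarts, the ES is a Markovian search algorithm in the sense of [9] on an enlarged state space.

### 2.3 Simulated Annealing

Fix $r\ge1$. Let $\mathcal M$ be the set of nonempty steps with at most $r$ elements, and let $N=|\mathcal M|$. A *schedule* is a sequence of inverse temperatures $0\le\beta_0\le\beta_1\le\dots\le\infty$. It is fixed before the run, but it may depend on the weights in any way. Figure 2 describes the algorithm.

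```
Draw X_0 uniformly from S
Repeat t = 0, 1, 2, ...
    Draw A uniformly from M and let y = X_t^A
    if f(y) ≤ f(X_t) then X_{t+1} = y
    else X_{t+1} = y with probability exp(-β_t (f(y) - f(X_t))),
         and X_{t+1} = X_t otherwise
```

Figure 2: **Pseudo Code for Simulated Annealing**

SA is also credited with the best solution that it has seen. We write $P_\beta$ for its transition matrix at inverse temperature $\beta$, and $(uP_\beta)(y)=\sum_xu(x)P_\beta(x,y)$. This matrix is reversible with respect to $e^{-\beta f}$.

## 3 Bounds on Simulated Annealing

We show that, apart from rare events, the density of $X_t$ with respect to $\pi$ stays below a power of $B$ until SA is trapped in a small set. The schedule may cool too quickly for SA to equilibrate. We therefore dominate the density by a mixture of Boltzmann weights at higher temperatures, and we control the coefficients of the mixture.

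In this section $c$ and $C$ denote positive constants that depend only on $r$. Let $B=B(n)$ be an integer with $n\le B\le\exp(n^{1/3})$, and put $L=C_4\ln B$. The constant $C_4\ge1$ is chosen in the proof of Theorem 1, and no constant introduced before that choice depends on it. Let $\alpha=r\sqrt{2L/n}$. The symbols $\Pr_A$ and $E_A$ refer to a uniform $A\in\mathcal M$.

**Lemma 1** There are constants $c_1\le1\le C_1$ with the following property. For each fixed $\zeta\in(0,1/16]$ there is a constant $\omega\ge1$ such that, with $f_0=\omega L/N$, typical weights satisfy:

1. For every interval $I\subseteq[0,u]$, at most $C_1N(|I|+\zeta u+\zeta f_0)$ steps $A\in\mathcal M$ have $|\delta_x(A)|\in I$ for some $x$.
2. All but a fraction $n^Ce^{-L}$ of the states $x$ are *regular*, which means that
$$\Pr\nolimits_A(\pm\delta_x(A)\in[u/2,3u/2])\ge c_1u\quad\text{for both signs and all }u\in[f_0,2r],\tag{1}$$
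$$\left|\Pr\nolimits_A(\delta_x(A)>u)-\Pr\nolimits_A(\delta_x(A)<-u)\right|\le\alpha\quad\text{for all }u\ge0.\tag{2}$$

**Proof.** A *signed step* is a pair $(A,\sigma)$ with $A\in\mathcal M$ and $\sigma\in\{-1,1\}^A$. Its *value* is $2\sum_{j\in A}\sigma_ja_j$, which is almost surely nonzero.

Fix an interval $J\subset(0,\infty)$ and put $m=N|J|$. Let $Z(x)$ count the $A\in\mathcal M$ with $\delta_x(A)\in J$. Its average $\bar Z$ over $x$ is the sum of $2^{-|A|}$ over the signed steps with value in $J$. Hence there are at most $2^r\bar Z$ such signed steps, and $E\bar Z\le m$. If $J\subseteq(0,3r/2]$, then also $E\bar Z\ge c'm$ for a constant $c'\le1$. This is because a sum of $r$ uniform variables on $[-2,2]$ has a density that is bounded below there.

Let $\Omega$ count the ordered pairs of distinct signed steps that overlap and both have value in $J$. There are at most $CN^2/n$ overlapping pairs. Opposite signed steps cannot both have value in $J$. Any other pair consists of linearly independent integer vectors, so it is counted with probability at most $|J|^2$. Disjoint steps have independent values. Thus
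$$E\Omega\le Cm^2/n,\qquad\operatorname{Var}\bar Z\le C(m+m^2/n).$$
By the inequalities of Chebyshev and Markov, the bounds
$$|\bar Z-E\bar Z|\le c'm/2,\qquad\Omega\le m^2/(\omega L)\tag{3}$$
fail with probability at most $C(1/m+\omega L/n)$.

Apply this to the *windows* $(0,\zeta f_0]$ and $(u,(1+\zeta)u]$, where $u=\zeta f_0(1+\zeta)^i\le2r$ and $i\ge0$. There are $O(\ln n)$ windows, each has $m\ge\zeta^2\omega L$, and $\sum1/m=O(1/L)$. So typical weights satisfy (3) in every window. The windows that meet $I\subseteq[0,u]$ have total length at most $|I|+2\zeta(u+f_0)$. This proves part 1 with $C_1=2^{r+2}$.

Now take a window inside $(0,3r/2]$. Flipping $x_j$ changes $Z(x)$ by at most the number $d_j$ of signed steps that contain $j$ and have value in the window. By (3),
$$\sum_jd_j^2\le r(2^r\bar Z+\Omega)\le Cm^2/(\zeta^2\omega L).$$
For large $\omega$, McDiarmid's inequality shows that $Z(x)\ge c'm/4$ for all but a fraction $e^{-L}$ of the states. For $u\in[f_0,2r]$, the windows inside $[u/2,3u/4]$ have total length at least $u/8$. Applying these facts to $x$ and $-x$ gives (1) with $c_1=c'/32$.

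For fixed $u$, the difference in (2) is an odd function of $x$, and one flip changes it by at most $2r/n$. By McDiarmid's inequality, its absolute value exceeds $\alpha$ for at most a fraction $2e^{-L}$ of the states. Only $2^rN+1$ values of $u$ need to be considered. ■

From now on we fix
$$\zeta=\frac{c_1}{64C_1},\qquad C_2=\max\left(2r,\frac{32C_1}{c_1}\right),\qquad\gamma_0=\frac{36r\alpha}{c_1},\qquad\beta^*=(7C_1+1)N,$$
and we assume that the conclusions of Lemma 1 hold. Both $f_0$ and $\gamma_0$ tend to zero. Define
$$\psi_\gamma(x)=e^{-\gamma(f(x)-f_0)}.$$

Put $d=\beta-\gamma$ and $\Delta=f(y^A)-f(y)$. Comparing the flows into and out of $y$ gives $(\psi_\gamma P_\beta)(y)=(1+V(y))\psi_\gamma(y)$, where
$$V(y)=E_A\chi(\Delta),\qquad\chi(u)=e^{-\gamma u}(1-e^{-du}),\quad\chi(-u)=-(1-e^{-du})\quad(u\ge0).\tag{4}$$

**Lemma 2** Let $\gamma_0\le\gamma\le\beta<\infty$, and write $f=f(y)$.

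(a) For every $y$, $V(y)\le\min\{1,\ 8C_1(1/\gamma+f+f_0)\}$.

(b) If $y$ is regular and $f_0+C_2/\gamma\le f\le2r$, then $V(y)\le-\frac12c_1f(1-e^{-df/2})$.

(c) If $y$ is regular and $f\ge2r$, then $V(y)\le-\frac1{18}c_1\min(\gamma,1)\min(d,1)$.

**Proof.** By symmetry we may assume $s(y)\ge0$. Write $\delta=\delta_y(A)$. If $0<\Delta\le u$, then $\delta\in(0,u]$ or $-\delta\in(2f,2f+u]$. By Lemma 1 this has probability at most $4C_1(u+\zeta f+\zeta f_0)$. Integrating over $u$ gives
$$E_A[e^{-\gamma\Delta/2};\Delta>0]\le8C_1(1/\gamma+\zeta f+\zeta f_0).\tag{5}$$
Together with $\chi\le1$, this proves (a).

For (b), let $w=1-e^{-df/2}$. Concavity and $\gamma f\ge4$ give
$$1-e^{-du}\le w\max(1,2u/f)\le we^{\gamma u/2}.$$
By (5), the uphill moves contribute at most $8C_1w(1/C_2+2\zeta)f\le c_1wf/2$ to $V(y)$. By (1), we have $\Delta\le-f/2$ with probability at least $c_1f$. These moves contribute at most $-c_1wf$.

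For (c), we have $\Delta=\delta$, and
$$\chi(u)=\operatorname{sgn}(u)(1-e^{-d|u|})-\mathbf 1_{u>0}(1-e^{-\gamma u})(1-e^{-du}).$$
By (2), the first term has mean at most $\alpha(1-e^{-2rd})\le2r\alpha\min(d,1)$. By (1) with $u=1$, the subtracted term has mean at least $\frac19c_1\min(\gamma,1)\min(d,1)$. The claim follows because $\gamma\ge\gamma_0$. ■

We now assign prices to the functions that will dominate the density. Let $D\ge1$ be a constant, to be chosen in Lemma 4, and let $k=2D+8$.

**Definition 1** The *profiles at level* $b\in[2\gamma_0,\beta^*]$ are:

- the *thermal* profile $\psi_b$, with price $b^{-k}$;
- if $b\ge1$, the *tails* $\psi_\gamma$ for $\gamma\in[\gamma_0,b/2]$, with price $D(2\gamma)^{-k}$;
- if $b<1$, the *tails* $\psi_\gamma+e^{\gamma f_0-(2b-\gamma)f}$ for $\gamma\in[\gamma_0,b/2]$, with price $D(2\gamma)^{-k}+b^{-k}$.

For $u:S\to[0,\infty)$, let $\operatorname{cost}_b(u)$ be the infimum of the total price of a finite nonnegative combination of these profiles that dominates $u$.

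The cost is monotone, subadditive and positively homogeneous. It therefore suffices to check each of the next two lemmas on a single profile, comparing with its price.

**Lemma 3** If $2\gamma_0\le b\le b'\le\beta^*$, then $\operatorname{cost}_{b'}(u)\le\operatorname{cost}_b(u)$.

**Proof.** We may assume that $b'=(1+\eta)b$ with $\eta\le1/k$. Then $b^{-k}-b'^{-k}\ge(D+4)\eta b^{-k}$.

Since $ve^{-v/2}\le1$ for $v\ge0$, we have $\psi_b\le\psi_{b'}+\eta\psi_{b/2}$. The function $\psi_{b/2}$ is dominated by a tail at level $b'$ whose price is at most $(D+1)b^{-k}$. This settles the thermal profile.

A tail at a level $b\ge1$ does not change. If $b<1\le b'$, we bound the second term of the tail by $\psi_b$ and use the thermal case. If $b'<1$, the second term decreases by at most
$$2\eta bf\,e^{\gamma f_0-3bf/2}\le4\eta\psi_{b'},$$
and the decrease in the price of the tail pays for this. ■

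Call a state $y$ *live at* $\beta$ if it meets two conditions:

- $y$ is regular or $f(y)<f_0$;
- $\beta\le\beta^*$ or $f(y)>2f_0$.

Let $U_\beta$ be the set of these states.

**Lemma 4** For a sufficiently large constant $D$, the following holds. If $2\gamma_0\le\beta<\infty$ and $b=\min(\beta,\beta^*)$, then
$$\operatorname{cost}_b(\mathbf 1_{U_\beta}\cdot uP_\beta)\le\operatorname{cost}_b(u).$$

**Proof.** Inequalities between functions are asserted on $U_\beta$. The constants $c$ and $C$ below do not depend on $D$.

*The thermal profile.* If $\beta=b$, it is invariant. Otherwise every live state is regular and has $f>2f_0\ge f_0+C_2/\beta^*$. Then Lemma 2 gives $\psi_bP_\beta\le\psi_b$.

*A tail at level $b\ge1$.* Put
$$\bar\gamma=\max(\gamma,1/2),\qquad\ell=f_0+C_2/\bar\gamma,\qquad\kappa=c\,\ell\gamma/\bar\gamma,$$
where $c$ is small. Note that $\ell\le C$ and $d\ge b/2\ge\bar\gamma$.

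If $f\ge\max(\ell,2r)$, then Lemma 2(c) gives $V\le-\kappa$. If $\ell\le f<2r$, then $\bar\gamma=\gamma$, and Lemma 2(b) gives $V\le-\kappa$. If $f<\ell$, then Lemma 2(a) gives $V+\kappa\le C\ell$.

Let $\hat\gamma=2\bar\gamma$ if $4\bar\gamma\le b$, and let $\hat\gamma=b$ otherwise. In both cases $2\bar\gamma\le\hat\gamma\le4\bar\gamma$. Since $D\le2^k$, the function $\psi_{\hat\gamma}$ is a profile of price at most $(2\bar\gamma)^{-k}$. Also $\psi_\gamma\le e^{4C_2}\psi_{\hat\gamma}$ wherever $f<\ell$. Hence
$$\psi_\gamma P_\beta\le(1-\kappa)\psi_\gamma+C\kappa(\bar\gamma/\gamma)\psi_{\hat\gamma}.$$
The last term costs at most $C\kappa(2\gamma)^{-k}$. The first term saves $D\kappa(2\gamma)^{-k}$, which is enough if $D\ge C$.

*A tail at level $b<1$.* Here $\beta=b$, and the tail equals
$$\phi=2e^{\gamma f_0-bf}\cosh(df).$$
We claim that, with $\kappa=c\gamma b$,
$$\phi P_b\le(1-\kappa)\phi+Cb^2\psi_b.\tag{6}$$

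Suppose first that $f\ge2r$. By Lemma 2(c), the first term of the tail is multiplied by at most $1-\kappa$. For the second term, use (4) with $b+d$ in place of $\gamma$. This gives $\chi(\Delta)=-d\Delta+O(b^2)$. By (2), $|E_A\Delta|\le2r\alpha\le b$. So the second term, which is at most $\psi_b$, is multiplied by $1+O(b^2)$. This proves (6) in this case.

If $f<2r$, reversibility gives
$$(\phi P_b)(y)=2e^{\gamma f_0-bf(y)}\sum_xP_b(y,x)\cosh(df(x))\le2e^{\gamma f_0-bf(y)}\cosh(4rb).$$
This is at most $\phi(y)+Cb^2\psi_b(y)$. Since $\phi(y)\le C\psi_b(y)$, we again obtain (6).

The last term of (6) costs $Cb^{2-k}\le C'\kappa(2\gamma)^{-k}$ for a constant $C'$. This is covered by the saving if $D\ge C'$. ■

**Theorem 1** For each fixed $r$ there is a constant $C_r$ with the following property. Let $n\le B\le\exp(n^{1/3})$. For typical weights, simultaneously for all schedules,
$$P_{SA}\Big(\min_{t\le B}f(X_t)\le B^{-C_r}\Big)\le B^{-2}.$$

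**Proof.** By continuity we may assume that every $\beta_t$ is finite.

We use the following *ceiling bound* twice. Suppose that the chain is stopped when $f$ exceeds $F$, and that its current mass is at most $Me^{\beta_t(F-f)}$. Then at every step $t'\ge t$, the mass arriving at $y$ is at most $Me^{\beta_{t'}(F-f(y))}$. Indeed, $e^{\beta(F-f)}$ is invariant under $P_\beta$, and on $\{f\le F\}$ it is nondecreasing in $\beta$.

*The first phase.* Let $t_1$ be the first time with $\beta_t\ge2\gamma_0$, possibly infinite. Up to time $t_1$, stop the chain if $f$ exceeds $F=\sqrt{8n\ln B}$. Hoeffding's inequality gives $\pi(f>F)\le2B^{-4}$. By the ceiling bound, this also bounds the probability of stopping at each time. During this phase the density of the surviving chain with respect to $\pi$ is at most $e^{2\gamma_0F}\psi_{2\gamma_0}$. Its cost at level $2\gamma_0$ is therefore at most $n^Ce^{C\sqrt{L\ln B}}$.

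*The second phase.* For $t\ge t_1$, stop the chain if $X_{t+1}\notin U_{\beta_t}$. Let $u_t$ be the density of the surviving chain. By Lemmas 3 and 4, its cost never increases.

Every price is at least $(\beta^*)^{-k}$. Every profile $\phi$ at level $\min(\beta,\beta^*)$ satisfies $\phi P_\beta\le Ce^{\beta^*(f_0-f)_+}$. For a single exponential this follows from Lemma 2(a). For a tail at a level below 1 it follows because $\phi$ is bounded and the column sums of $P_\beta$ are at most 2. Thus
$$(u_tP_{\beta_t})(y)\le n^Ce^{C\sqrt{L\ln B}}\,e^{\beta^*(f_0-f(y))_+}.\tag{7}$$

By (7) and Lemma 1, the chain arrives at an irregular state with $f\ge f_0$ with probability at most $n^Ce^{C\sqrt{L\ln B}-L}$ per step. Choose $C_4$ so large that this bound and $Ne^{-L}$ are both at most $B^{-4}$. Since $\beta^*f_0=O(L)$, the right side of (7) is now at most $B^C$ everywhere.

*The trap.* The only other way to stop is to reach a state $x$ with $f(x)\le2f_0$ when $\beta_t>\beta^*$. Let $\mathcal K$ be the set of $A\in\mathcal M$ such that $|\delta_y(A)|\le6f_0$ for some $y$. By Lemma 1,
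$$|\mathcal K|\le7C_1Nf_0=O(L).$$
Let $[x]$ be the class of states obtainable from $x$ by steps in $\mathcal K$. These classes partition $S$, and each has at most $2^{|\mathcal K|}$ elements.

Continue the chain from $x$. It remains in $[x]$ as long as $f\le3f_0$. Apply the ceiling bound to the point mass at $x$, with $F=3f_0$ and $M=e^{-\beta^*f_0}$. The class $[x]$ has at most $N2^{|\mathcal K|}$ neighbors. So the chain exceeds $3f_0$ within $B$ steps with probability at most
$$BN2^{|\mathcal K|}e^{-\beta^*f_0}\le BNe^{-L}\le B^{-3}.$$

*Conclusion.* Let $\epsilon=B^{-C_r}$, and let $\mathcal E$ be the union of the classes that meet $\{f\le\epsilon\}$. The mean of $\pi(f\le\epsilon)$ over the weights is at most $2\epsilon$. So typical weights satisfy $\pi(\mathcal E)\le2^{|\mathcal K|}n\epsilon\le B^C\epsilon$.

Outside events of total probability $O(B^{-3})$, SA can reach $\{f\le\epsilon\}$ only if it visits $\mathcal E$ no later than it is stopped. The density bounds show that such a visit has probability at most $B^C\epsilon$. A sufficiently large $C_r$ completes the proof. ■

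A union bound shows that restarts do not help.

**Corollary 1** In the setting of Theorem 1, consider $B$ runs of SA, each with a fresh uniform start, its own schedule and at most $B$ steps. The probability that some run reaches discrepancy $B^{-C_r}$ is at most $1/B$.

## 4 Analysis of the Evolution Strategy

In this section $c$ and $C$ are absolute constants. We assume $n\le R\le\exp(n^{1/5})$, and we put $\rho=1/R$ and $\Theta=e^{\sqrt n}$. The analysis needs only one property of the weights.

**Assumption 1** The weights lie in $[0,1]$, and
$$\sum_j\sin^2(\theta a_j)\ge\frac n8\min(\theta^2,1)\quad\text{for all }|\theta|\le\Theta .$$

**Lemma 5** Typical weights satisfy Assumption 1.

**Proof.** For $|\theta|\le1$ we have $\sin^2(\theta a_j)\ge\theta^2a_j^2/2$, and typically $\sum a_j^2\ge n/4$. For $|\theta|\ge1$ we have $E\sin^2(\theta a_j)\ge1/4$. The average $\frac1n\sum_j\sin^2(\theta a_j)$ is 1-Lipschitz in $\theta$. Apply Hoeffding's inequality with deviation $1/20$ on a grid of spacing $1/20$. The total failure probability is $O(\Theta e^{-cn})$. ■

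The steps in the pool share ancestors and far outnumber the weights, so we cannot treat their values as independent functions of the weights. Instead we fix the weights and dominate the distribution of values by a nearly constant density plus an error with small Fourier coefficients. Selection enlarges this error, but recombination squares it. Majorants of this kind are familiar in additive combinatorics [7].

For a finite signed measure $\xi$ on the real line, let
$$\hat\xi(\theta)=\int e^{i\theta v}\,d\xi(v),\qquad\|\xi\|_g=\sup_{|\theta|\le(1-g/n)\Theta}|\hat\xi(\theta)| .$$
We identify a function with the measure that has it as a density.

For an interval $I$, let $\tau_I$ be the trapezoid that equals 1 on $I$ and falls linearly to 0 at distance $\rho|I|$ from $I$. Let $I^-$ be the concentric interval of length $|I|/(1+2\rho)$. Then $\tau_{I^-}\le\mathbf 1_I\le\tau_I$.

A trapezoid is a convolution of two box functions. Hence $\tau_I(v)=\int\check\tau_I(\theta)e^{i\theta v}d\theta$, where
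$$|\check\tau_I(\theta)|\le C\min\{|I|,\ |\theta|^{-1},\ (\rho|I|\theta^2)^{-1}\}.$$
Every interval used below has length at least $\exp(-n^{1/3})$. For such intervals,
$$\int|\check\tau_I|\le C\ln R,\qquad\int_{|\theta|>\Theta/n}|\check\tau_I|\le\rho^{20}.\tag{8}$$
Consequently, if $\xi$ has total variation at most 9, then
$$\Big|\int\tau_I\,d\xi\Big|\le\|\tau_I\xi\|_{g+1}\le C\ln R\,\|\xi\|_g+9\rho^{20}.\tag{9}$$

Condition on the history before generation $g$, and let $x$ be the current center. The $\lambda$ trials of this generation are independent and identically distributed. Let $Q$ be the subprobability law of the step $A_i$ and its value $Y=s(x^{A_i})$ on the event that the trial is not void. Let $Q_Y$ be the corresponding law of $Y$.

**Definition 2** Generation $g$ is *$(H,z,q)$-flat* if the following conditions hold. In (F2) and (F3), $I$ ranges over the subintervals of $[-\rho/H,\rho/H]$ with $H|I|\ge\rho^3$.

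(F1) $|s(x)|\le\rho^2/H$.

(F2) $Q_Y(I)\ge(1-z)H|I|$.

(F3) $\tau_IQ_Y\le(1+z)H\tau_I+\xi_I$ for some $\xi_I$ with $\|\xi_I\|_g\le\rho^7$.

(F4) $Q(j\in A_i,\ Y\in I)\le qH|I|$ for every $j$ and every interval $I$ with $H|I|\ge\rho^4$.

**Lemma 6** Suppose that Assumption 1 holds. Let the step contain each $j$ independently with probability $p\in[n^{-3/4},1/2]$. Put
$$\sigma^2=4p(1-p)\sum_ja_j^2,\qquad H=\frac1{\sqrt{2\pi}\,\sigma}.$$
If $|(1-2p)s(x)|\le\rho^2/H$, then (F2)–(F4) hold with $g=1$, $z=Cn^{-1/8}$ and $q=Cp$.

**Proof.** The variable $Y$ has mean $(1-2p)s(x)$ and variance $\sigma^2\in[pn/4,4pn]$. For $|\theta|\le\Theta$, its characteristic function satisfies
$$|\varphi(\theta)|=\prod_j\big(1-4p(1-p)\sin^2(\theta a_j)\big)^{1/2}\le\exp\big(-pn\min(\theta^2,1)/8\big).\tag{10}$$
Let $h_0(v)=\frac1{2\pi}\int_{-1}^1\varphi(\theta)e^{-i\theta v}d\theta$ and $\xi_I=\tau_IQ_Y-\tau_Ih_0$. Then
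$$\hat\xi_I(\theta)=\int_{|\theta+\theta'|>1}\check\tau_I(\theta')\varphi(\theta+\theta')\,d\theta'.$$
By (8) and (10), $\|\xi_I\|_1\le Ce^{-n^{1/4}/8}\ln R+\rho^{20}\le\rho^7$.

The centered summands of $Y$ are independent and bounded by 2. By the standard estimate in [16, Ch. V, Lemma 1], $\varphi$ therefore differs from the characteristic function of the normal law with the same mean and variance by at most $32\sigma^2|\theta|^3e^{-\sigma^2\theta^2/3}$ when $|\theta|\le1/8$. Together with (10), this shows that $h_0$ is uniformly within $C/\sigma^2$ of that normal density.

Hence $h_0\le(1+Cn^{-1/8})H$ everywhere, which gives (F3). Also $h_0\ge(1-Cn^{-1/8})H$ on $[-\rho/H,\rho/H]$, and integrating $\tau_{I^-}$ gives (F2).

Conditioning on the step containing $j$ removes one factor from the product in (10), and the upper bound at most doubles. The corresponding $h_0$ is at most $C/\sigma$ in absolute value. Integrating $\tau_I$ gives (F4). ■

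In the next two lemmas we suppose that generation $g\le G$ is $(H,z,q)$-flat, with
$$H\le\exp(n^{1/4}),\qquad\rho\le z\le n^{-1/16},\qquad q\ge\rho .$$
Let $x$ be the center used in that generation. For $A$ drawn uniformly from the resulting pool, put $v(A)=s(x^A)$, and let $\nu$ be the law of $v(A)$.

**Lemma 7** With probability at least $1-e^{-cn}$, the run continues and there is a $w\in[\rho/(4H),\rho/H]$ such that, with $W=[-w,w]$:

(P1) $\nu$ is supported on $W$, $|s(x)|\le4\rho w$, and $|s(x^{A^*})|\le2\rho^2w$.

(P2) $\nu\le h+\xi$, where $h=\frac{1+z}{1-z}\cdot\frac{\tau_W}{2w}$ and $\|\xi\|_g\le\rho^5$.

(P3) $\Pr(j\in A,\ v(A)\in I)\le5q|I|/w$ for every $j$ and every interval $I$ with $|I|\ge\rho^3w$.

**Proof.** Order the trials by $|Y|$, put the void trials last, and break ties with independent uniform labels. The quantiles of the trials in this order are independent and uniform on $[0,1]$. Let $\rho'$ be the $(\mu+1)$st smallest quantile. By Chernoff's bound, $\rho'\in[0.9\rho,1.1\rho]$ except with probability $2e^{-c\mu}$.

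Given $\rho'$, the $\mu$ best trials form an independent sample from the law $Q'$ of a trial conditioned to have quantile below $\rho'$. Choose $w$ with
$$Q(|Y|<w)\le\rho'\le Q(|Y|\le w).$$
By (F2), $Q(|Y|\le\rho/H)>\rho'$. So $w$ exists, $w\le\rho/H$, and no selected trial is void. By (F3), $Q(|Y|\le\rho/(4H))<\rho'$, so $w\ge\rho/(4H)$. Applying (F2) to $(-w,w)$ gives
$$\rho'\ge2(1-z)wH.\tag{11}$$

By (F3) and (11),
$$Q'_Y\le\tau_WQ_Y/\rho'\le h+\xi_W/\rho'.$$
Put $\xi=\xi_W/\rho'+\nu-Q'_Y$. At a fixed frequency, Hoeffding's inequality gives $|\hat\nu-\hat Q'_Y|\le\rho^5/4$ except with probability $4e^{-c\mu\rho^{10}}\le4e^{-cn}$. Both transforms are $n$-Lipschitz. A grid of at most $e^{2\sqrt n}$ frequencies therefore gives the bound $\rho^5/2$ for all $|\theta|\le\Theta$. This proves (P2).

If $|I|\ge\rho^3w$, then (F4) applies to an interval four times as long as $I$. With (11), this gives $Q'(j\in A_i,Y\in I)\le4q|I|/w$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the sample frequencies of all these events are within $\rho^5$ of their probabilities, except with probability $2ne^{-cn}$. Since $\rho^5\le q|I|/w$, this proves (P3).

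By (F2), some trial has $|Y|\le\rho^3/(2H)\le2\rho^2w$, except with probability $e^{-\lambda\rho^3/2}$. Together with (F1), this proves (P1). ■

**Lemma 8** If $g<G$ and (P1)–(P3) hold, then generation $g+1$ is $(H',z',q')$-flat with
$$H'=\frac1{2w},\qquad z'=C(z+nq^2+q|A^*|),\qquad q'=Cq .$$

**Proof.** Condition (F1) for the new center $x^{A^*}$ is part of (P1).

Let $\tilde\nu=h+\xi$. This is a positive measure of mass $1+O(z)$, so $\xi=\tilde\nu-h$ has total variation at most 3. Integrating $\tau_I$ and $\tau_{I^-}$ against $\tilde\nu$ and using (9), we get
$$\nu(I)\le\tilde\nu(I)\le2H'|I|\qquad\text{if }H'|I|\ge\rho^4,\tag{12}$$
$$\tilde\nu(I)\ge(1-C\rho)H'|I|\qquad\text{if }I\subseteq W\text{ and }H'|I|\ge\rho^3.\tag{13}$$

Let $A$ and $A'$ be the two steps drawn in a trial. Define
$$Y^*=y_0+v(A)+v(A'),\qquad y_0=s(x^{A^*})-2s(x).$$
By (P1), $|y_0|\le10\rho w$. The function $\delta_x$ is additive over disjoint steps, so $Y=Y^*$ whenever the trial is not void. The variable $Y^*-y_0$ has law $\nu*\nu$.

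*Condition (F4).* Taking $I=W$ in (P3) gives $\Pr(j\in A)\le10q$. Conditioning on the step that contains $j$ and applying (12) to the other step gives
$$\Pr(j\in A\cup A',\ Y^*\in I)\le40qH'|I|.\tag{14}$$

*Condition (F3).* We have
$$\nu*\nu\le\tilde\nu*\tilde\nu=h*\tilde\nu+h*\xi+\xi*\xi .$$
The first term is a function bounded by $(1+Cz)H'$. By (9), the second is a function bounded in absolute value by $CH'\rho^5\ln R$. The third satisfies $\|\xi*\xi\|_g\le\rho^{10}$, and translation does not change this norm. Translate by $y_0$, multiply by $\tau_I$, and apply (9) to the third term. The new error has norm at most $C\rho^{10}\ln R\le\rho^7$.

*Condition (F2).* Let $I\subseteq[-2\rho w,2\rho w]$ with $H'|I|\ge\rho^3$, and put $I_0=I-y_0$. We have $I_0-v\subseteq W$ whenever $|v|\le(1-12\rho)w$. By (12), these $v$ have $\nu$-measure at least $1-C\rho$. So (13) gives
$$(\nu*\tilde\nu)(I_0)\ge(1-C\rho)H'|I|.$$
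The positive measure $\tilde\nu-\nu$ has mass $O(z)$. So (12) gives $(\nu*(\tilde\nu-\nu))(I_0)\le CzH'|I|$. Subtracting,
$$\Pr(Y^*\in I)\ge(1-Cz)H'|I|.$$

It remains to remove the void trials. Conditioning on $A$ and applying (P3) to $A'$ gives
$$\Pr(A\cap A'\ne\emptyset,\ Y^*\in I)\le n\cdot10q\cdot10qH'|I|.$$
Summing (14) over $j\in A^*$ gives
$$\Pr\big((A\cup A')\cap A^*\ne\emptyset,\ Y^*\in I\big)\le40q|A^*|H'|I|.$$
These bounds prove (F2). ■

**Theorem 2** There is an absolute constant $c_0>0$ with the following property. Suppose that the weights satisfy Assumption 1 and that $n\le R\le\exp(n^{1/5})$. Then one run of the ES, which uses at most $R^{13}$ evaluations, finds a solution with
$$f(x)\le R^{-c_0\ln n}$$
with probability $1-o(1)$.

**Proof.** Uniform sampling is mutation with $p=1/2$. By (F2) in Lemma 6, the initial center has $|s(x)|\le C\rho^3\sqrt n\le\rho^2$, except with probability $e^{-\lambda\rho^3/2}$. Now apply Lemma 6 with $p=n^{-3/4}$. It shows that generation 1 is $(H_1,z_1,q_1)$-flat with
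$$H_1\asymp n^{-1/8},\qquad z_1=Cn^{-1/8},\qquad q_1=Cn^{-3/4}.$$

Except with probability $\lambda e^{-n^{1/4}/3}=o(1)$, every step of generation 1 has at most $2n^{1/4}$ elements. Every step of generation $g$ then has at most $2^gn^{1/4}$ elements.

Apply Lemmas 7 and 8 repeatedly. They give
$$RH_g/2\le H_{g+1}\le2RH_g,\qquad q_{g+1}=Cq_g,\qquad z_{g+1}\le C(z_g+nq_g^2+2^gn^{1/4}q_g).$$
Hence $z_g\le C_*^gn^{-1/8}$ for an absolute constant $C_*\ge e$. The hypotheses of the two lemmas therefore hold up to generation
$$g_*=\left\lfloor\frac{\ln n}{16\ln C_*}\right\rfloor .$$
The total failure probability is $o(1)$. By (F1), the center of generation $g_*$ has discrepancy at most $\rho^2/H_{g_*}\le(2/R)^{g_*}\le R^{-g_*/2}$. ■

Taking $R=\lfloor B^{1/13}\rfloor$ gives discrepancy $B^{-c\ln n}$ for a budget $B$ with $n^{13}\le B\le\exp(n^{1/5})$.

The ES mutates many bits at once, but this alone does not explain its performance. The following consequence of (10) applies, for example, to SA with the mutation operator of the ES.

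**Corollary 2** Suppose that Assumption 1 holds and that $\epsilon\ge\exp(-n^{1/4}/8)$. Consider any algorithm that creates each solution by choosing a string and a rate $p\in[n^{-3/4},1/2]$, and then flipping each bit independently with probability $p$. It reaches discrepancy $\epsilon$ within $B$ evaluations with probability at most $CB\epsilon$.

**Proof.** Esseen's inequality [16, Ch. III] states that $\Pr(|Y|\le\epsilon)\le C\epsilon\int_{-1/\epsilon}^{1/\epsilon}|\varphi|$. By (10), this is at most $C\epsilon+Ce^{-n^{1/4}/8}$, whichever string is mutated. Sum over the evaluations. ■

## 5 Comparison of the Two Algorithms

Hart's comparison concerns all budgets beyond a threshold, including budgets far larger than those covered by Theorem 1. For these we need to show that the failure probability of SA decays more slowly than that of the ES. Constants may again depend on $r$.

**Lemma 9** For each fixed $r$ there is an integer $C_5$ with the following property. Let $n\le R\le\exp(n^{1/5})$. For typical weights, simultaneously for all schedules and all $t$,
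$$P_{SA}\Big(\min_{i\le t}f(X_i)>R^{-C_5}\Big)\ge\exp\big(-R^{C_5}-t/R^{14}\big).$$

**Proof.** Put
$$\eta=\frac1{nN},\qquad\bar\beta=\frac{2n}\eta,\qquad m=R^{16},\qquad\Lambda=\{f\le1/\bar\beta\},\qquad\Gamma=\{f\le R^{-C_5}\}.$$
Typical weights have three properties.

- By a union bound, $|\delta_x(A)|\ge\eta$ for all $x$ and all $A\in\mathcal M$. Hence every move from a state of $\Lambda$ raises $f$ by at least $\eta/2$.
- By Markov's inequality, $\pi(\Gamma)\le nR^{-C_5}$.
- By Lemma 6, used with $p=1/2$ and with $n^{r+2}$ in place of $R$, we have $\pi(\Lambda)\ge n^{-C}$.

Consider the grid of values $b=i/m$ in $[0,\bar\beta]$. For each such $b$, the uniform law on $\Lambda$ has density at most $e^{1-bf}/\pi(\Lambda)$, and this function is invariant under $P_b$. So the chain $P_b$, started uniformly in $\Lambda$, visits $\Gamma$ by time $m$ with probability at most $e(m+1)\pi(\Gamma)/\pi(\Lambda)$.

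For large $C_5$, the sum of these probabilities over the grid is below $1/2$. Hence there is a single $x\in\Lambda\setminus\Gamma$ from which each of these chains avoids $\Gamma$ for $m$ steps with probability at least $1/2$.

Let $\tilde P_b$ be $P_b$ restricted to $S\setminus\Gamma$. Reversibility and the Cauchy–Schwarz inequality give
$$\tilde P_b^{2m}(x,x)=\sum_y\tilde P_b^m(x,y)^2e^{b(f(y)-f(x))}\ge\frac{2^{-n}}{4e}\ge e^{-n}.$$
The numbers $\tilde P_b^j(x,x)$ are the moments of a probability measure on $[-1,1]$. By Jensen's inequality,
$$\tilde P_b^j(x,x)\ge e^{-nj/(2m)}\qquad\text{for even }j\ge2m.\tag{15}$$

If $b\ge1/m$, then also $\tilde P_b(x,x)\ge1-e^{-\eta/(2m)}\ge e^{-n}$. So for every $j\ge0$,
$$\tilde P_b^j(x,x)\ge e^{-2mn-nj/(2m)}.$$
For $b=0$ the same lower bound holds for $\max_y\tilde P_0^j(y,x)$. Indeed, this maximum is at least $\tilde P_0^{j'}(x,x)$ for every $j'\ge j$, and we can apply (15) with an even $j'\le j+2m$.

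If $b\le\beta<b+1/m$, then $P_\beta\ge e^{-2r/m}P_b$ entrywise. Split the first $t$ steps into at most $m\bar\beta+1$ consecutive blocks according to the grid, followed by a final block in which $\beta_i\ge\bar\beta$.

We bound from below the probability that SA avoids $\Gamma$ and is at $x$ at the end of every block. The block with $b=0$ comes first, and SA starts at the maximizing $y$ with probability $2^{-n}$. In the final block, SA stays at $x$ with probability at least $1-e^{-n}$ per step. Multiplying the bounds gives
$$2^{-n}\exp\Big(-2mn(m\bar\beta+1)-t\Big(\frac n{2m}+\frac{2r}m+2e^{-n}\Big)\Big).$$
For large $C_5$, this is at least the claimed bound. ■

Let $x_t$ denote the best solution that an algorithm has found in its first $t$ evaluations.

**Theorem 3** For each fixed $r$ there is a constant $C'_r$ with the following property. Let $n\le R\le\exp(n^{1/5})$ and $R^{-c_0\ln n}\le\epsilon\le R^{-C'_r}$. For typical weights, simultaneously for all schedules,
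$$P_{SA}(x_t\in S^\epsilon)<P_{ES}(x_t\in S^\epsilon)\qquad\text{for every }t\ge R^{13}.$$

**Proof.** Lemma 5 and Theorem 2 show that $\min f\le\epsilon$. Hence
$$\{f\le\epsilon\}\subseteq S^\epsilon\subseteq\{f\le2\epsilon\}.$$
The runs of the ES are independent, and each fails with probability at most $1/4$. So for $t\ge R^{13}$ the ES fails with probability at most
$$4^{-\lfloor t/R^{13}\rfloor}\le2^{-t/R^{13}}.$$

Let $B=R^{C_5+14}$, which is at most $\exp(n^{1/3})$. Choose $C'_r$ so that $2\epsilon\le\min(B^{-C_r},R^{-C_5})$.

If $t\le B$, Theorem 1 shows that SA succeeds with probability at most $B^{-2}$. The ES succeeds with probability at least $3/4$. If $t>B$, Lemma 9 shows that SA fails with probability at least $\exp(-2t/R^{14})$, which exceeds $2^{-t/R^{13}}$. ■

**Corollary 3** Fix $r\ge1$ and $K>0$. Let $\epsilon=n^{-K\ln n}$ and $R=n^{\lceil K/c_0\rceil}$. For typical weights, the following statements hold simultaneously for all schedules.

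1. The ES finds a solution in $S^\epsilon$ in polynomial time with probability $1-o(1)$.
2. SA finds one within $n^{c\ln n}$ evaluations with probability $o(1)$, where $c>0$ depends on $r$ and $K$.
3. The ES has the strictly larger success probability at every budget $t\ge R^{13}=(\log_2|S|)^{O(1)}$.

**Proof.** The first statement follows from Theorem 2 and the third from Theorem 3. For the second, apply Theorem 1 with $B=\lfloor(2\epsilon)^{-1/C_r}\rfloor$. ■

## 6 Discussion

The two algorithms use their budgets in different ways. In the range that we consider, SA gains $O(\log B)$ digits of accuracy from $B$ evaluations, the same order as blind sampling. The ES gains that order of digits in each of $\Omega(\log n)$ generations. Corollary 2 shows that its large mutations cannot account for this, so the gain comes from recombining selected steps.

The results have several limitations. They are asymptotic, and we have not tried to reduce the exponents, which are too large for practical use. They concern $S^\epsilon$ and not the exact optimum. The ES is problem independent, but we chose it with pairwise cancellation in mind, and we prove nothing about the canonical genetic algorithm. Theorem 1 assumes the direct encoding, a uniform start, a fixed radius and a monotone schedule chosen before the run. It does not cover reheating, temperatures that react to the current run, or encodings such as those of [17].

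At polynomial budgets the separation is quasipolynomial. Blind sampling reaches these accuracies in about $\sqrt n/\epsilon$ evaluations, so a larger separation on this problem would need a polynomial time algorithm that improves on the order of accuracy of differencing.

Two extensions seem natural. Theorem 2 uses only Assumption 1, which suggests that its proof may adapt to other objectives that measure the distance of a sum from a target, such as vector balancing. It would also be interesting to know whether a conventional genetic algorithm, with no explicit center, can assemble the same building blocks.
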